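\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\title{A Converse to R\'enyi Accounting for Memoryless\\ Single-Message Shuffling on Dense Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated interactions in the shuffle model are commonly certified by bounding the R\'enyi differential privacy (RDP) of each round, adding the bounds, and converting the sum to $(\eps,\delta)$-DP. We prove a converse. It covers protocols with any number of adaptive single-message rounds, provided that clients keep no state and the randomizers do not depend on client identities. No local privacy is assumed.

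Suppose such a protocol is $(\eps,\delta)$-DP, where $\eps$ is bounded and $L=\ln(1/\delta)\gg\ln(e+1/\eps)$. Take neighboring datasets in which both differing values are held by $\gg L/\eps$ clients. We show that, after discarding probability $\delta$, the R\'enyi divergence of every integer order $2\le\lambda\ll L/\eps$ is at most $(1+o(1))(\lambda+2)\Psi(\eps)/(2L)$, where $\Psi(\eps)=\eps\sinh\eps-\cosh\eps+1\approx\eps^2/2$. This is smaller, by a factor of order $L$, than what $(\eps,\delta)$-DP implies for general mechanisms.

As a consequence, with enough clients, the central Gaussian mechanism gives the optimal mean squared error of these protocols for every linear query on a finite domain, up to a factor $(1+o(1))\,2\Psi(\eps)/\eps^2$, where $2\Psi(\eps)/\eps^2=1+O(\eps^2)$. For fixed $\eps$ and a count lying between $n/4$ and $3n/4$, the optimum is $(1+o(1))L/\Psi(\eps)$.
\end{abstract}

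\section{Introduction}\label{sec:intro}

In the shuffle model of differential privacy (DP), clients randomize their data and a shuffler hides who sent which message~\cite{EFMRTT19,CSUZZ19}. Learning tasks query the same clients many times, so the practical issue is how much repeated rounds can extract under a fixed budget $(\eps,\delta)$. Girgis, Data, Diggavi, Suresh and Kairouz~\cite{GDDSK21} approached this through R\'enyi differential privacy (RDP)~\cite{Mir17}. They bound the R\'enyi divergence of one shuffled round, add the bounds over the rounds, and convert to $(\eps,\delta)$-DP at the end.

The last step has a price. Write $L=\ln(1/\delta)$, and say that the RDP guarantee $\eps(\lambda)=\lambda\kappa/2$ has \emph{slope} $\kappa$. The conversion requires a slope of at most about $\eps^2/(2L)$, although $(\eps,\delta)$-DP permits much more. For small $\eps$, the Laplace mechanism has slope about $\eps^2$ at low orders. It counts with mean squared error $2/\eps^2$, where the Gaussian mechanism needs about $2L/\eps^2$.

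A shuffle protocol with many adaptive rounds might hope to recover this factor of $L$. Its server can compute the privacy loss for any given pair of datasets and halt just before the loss reaches $\eps$, which removes the Gaussian tail for that pair. It can also use randomizers to which no central limit theorem applies. We therefore ask:
\begin{quote}
\emph{Is R\'enyi privacy only a convenient way to certify repeated shuffling, or is every private protocol forced to have it?}
\end{quote}

We show that it is forced. We consider \emph{memoryless} protocols: each client sends one message per round, keeps no state other than its data point, and uses a randomizer that does not depend on its identity. The number of rounds, the adaptivity and the discrete randomizers are unrestricted. This class contains the compositions studied in~\cite{GDDSK21}, with or without subsampling. For bounded $\eps$ and sufficiently small $\delta$, we prove the following.
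\begin{enumerate}
\item Consider neighboring datasets whose two differing values are each held by a large multiple of $L/\eps$ clients. On such a pair, $(\eps,\delta)$-DP implies RDP with slope about $\Psi(\eps)/L$, outside an event of small probability and for a range of integer orders (Theorem~\ref{thm:main}). Here
\[
\Psi(\eps)=\int_0^\eps u\cosh u\,du=\eps\sinh\eps-\cosh\eps+1=\frac{\eps^2}{2}+\frac{\eps^4}{8}+\cdots .
\]
The constant $\Psi(\eps)$ is optimal for every $\eps$.
\item Given enough clients, no memoryless protocol improves on the mean squared error of the best central Gaussian mechanism by more than a factor of about $2\Psi(\eps)/\eps^2$, for any linear query on a finite domain (Theorem~\ref{thm:linear}). Shuffled coin flips certified by RDP attain the Gaussian error (Theorem~\ref{thm:upper}).
\item Fix $\eps$ and a finite domain, and let $\delta\to0$. If every value is held by enough clients, then the log-likelihood of a typical transcript is locally quadratic in the data histogram (Theorem~\ref{thm:quad}). In this regime, selection among $M$ candidates has error $\Omega(\sqrt{ML/\Psi(\eps)})$, whereas the central error is logarithmic in $M$ (Corollary~\ref{cor:select}).
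\end{enumerate}

The proof does not bound the privacy of any individual round. It fixes a complete transcript, so that adaptivity disappears, and studies the probability of that transcript as a function of the number of clients holding a given value. There are two steps.
\begin{itemize}
\item Each round contributes the normalized coefficients of a real-rooted polynomial. We compare these with a smooth function and prove two differential inequalities for its curvature. Both the comparison and the inequalities are preserved under products, so no error accumulates with the number of rounds (Theorem~\ref{thm:shape}).
\item The inequalities prevent the curvature from fading quickly. If it is large at the true dataset, then at a nearby dataset the same transcript is still fairly likely and has privacy loss above $\eps$ (Theorem~\ref{thm:curv}). Thus a server that protects one pair by halting early still exposes other pairs.
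\end{itemize}

\subsection*{Related Work}

\paragraph{Amplification by shuffling:} Upper bounds on the privacy loss of a shuffled round appear in~\cite{EFMRTT19,CSUZZ19,BBGN19,FMT21}. The R\'enyi bound of~\cite{GDDSK21} was made asymptotically optimal in~\cite{FMT23}. Gaussian asymptotics for a fixed randomizer are developed in~\cite{TL26,Shv26a}. These works start from a local randomizer and derive a central guarantee. We start from the central guarantee of an unknown protocol.

\paragraph{Lower bounds:} The closest result is due to Ghazi, Kumar, Manurangsi and Pagh~\cite{GKMP20}. They show that counting in \emph{one} single-message round has squared error $\Omega(\log n)$ when $\eps=O(1)$ and $\delta=n^{-\Omega(1)}$. Theorem~\ref{thm:linear} covers arbitrarily many adaptive rounds and all linear queries, with a constant that is sharp for counting. Shvets~\cite{Shv26b} studies minimax counting and the optimality of randomized response through Poisson limits, and we claim no priority for one-round statements of that kind. Balcer and Cheu~\cite{BC20} show that one single-message round gains nothing over the local model under pure DP. Selection lower bounds for one round are given in~\cite{GGKPV21,CU21}.

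\paragraph{Protocols outside our model:} Clients that send several correlated messages can count with error independent of $\delta$~\cite{BBGN20,GKMP20}. Clients that also keep state can run general secure computation in two rounds~\cite{BHNS20}. Our results show that fresh single-message rounds, however many, cannot replace this correlation.

\paragraph{Tools:} We use stable polynomials~\cite{Wag11} and their link with sums of Bernoulli variables~\cite{Pit97}. Lemma~\ref{lem:mean} is an inequality of the type studied by Darroch~\cite{Dar64} and Samuels~\cite{Sam65}, and we claim no novelty for it. The deduction of Theorem~\ref{thm:linear} from Theorem~\ref{thm:main} uses the Chapman--Robbins argument~\cite{CR51}, in the way Nikolov and Tang~\cite{NT24} treat unbiased mechanisms. Our matching protocols are versions of the Poisson binomial mechanism~\cite{COK22} and of Skellam noise~\cite{AKL21}.

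\subsection*{Paper Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} states the results and sketches the main proof, and Section~\ref{sec:num} evaluates the constants. Sections~\ref{sec:shape} and~\ref{sec:curv} prove the two ingredients, which Section~\ref{sec:converse} combines. Section~\ref{sec:lower} proves the lower bounds on error, and Section~\ref{sec:upper} gives the matching protocols. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Privacy Definitions}
A dataset is a tuple $\calD=(d_1,\dots,d_n)\in\calX^n$. Two datasets are neighbors if they differ in one entry. We write $P_\calD$ for the output distribution of a mechanism on $\calD$. All outputs are discrete.

\begin{defn}[Differential Privacy]
A mechanism is $(\eps,\delta)$-DP if all neighbors $\calD,\calD'$ satisfy
\begin{equation}\label{eq:dp}
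\sum_y\big(P_\calD(y)-e^\eps P_{\calD'}(y)\big)_+\le\delta .
\end{equation}
\end{defn}
Iterating \eqref{eq:dp} gives $P_{\calD'}(S)\le e^{k\eps}(P_\calD(S)+k\delta)$ for every event $S$ and datasets that differ in $k$ entries.

\begin{defn}[R\'enyi Differential Privacy~\cite{Mir17}]
For $\lambda>1$, let
\[
D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\sum_yP(y)^\lambda Q(y)^{1-\lambda}.
\]
A mechanism is $(\lambda,\eps(\lambda))$-RDP if $D_\lambda(P_{\calD'}\|P_\calD)\le\eps(\lambda)$ for all neighbors.
\end{defn}
An $(\eps,\delta)$-DP mechanism may publish its input with probability $\delta$. Any converse must therefore discard some probability, as in approximate concentrated DP~\cite{BS16}. We use the same formula for $D_\lambda$ when $P$ has mass less than one, and write $P|_E$ for the restriction of $P$ to a set $E$.

\subsection{Composition, Conversion and Stability}

\begin{lemma}[{\cite[Propositions 1 and 3]{Mir17}}]\label{lem:rdp}
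RDP parameters of the same order add under adaptive composition. A $(\lambda,\eps(\lambda))$-RDP mechanism is $\big(\eps(\lambda)+\frac{\ln(1/\delta)}{\lambda-1},\delta\big)$-DP.
\end{lemma}

A polynomial is \emph{stable} if it is identically zero, or has no zero whose coordinates all have positive imaginary part. Stability is preserved by differentiation and by fixing a variable at a real value~\cite{Wag11}. If $Q$ is stable and $c\in\bbR^n_{\ge0}$, then $Q(x+tc)$ is stable in $(x,t)$. Hence the directional derivative $\partial_cQ$ is stable.

\subsection{Problem Formulation}

\begin{defn}[Memoryless Protocol]
The protocol has a finite number $T$ of rounds. In round $t$, the shuffler draws a fresh, secret, uniform permutation $\pi_t$ of the $n$ clients. For $i=1,\dots,n$, the server picks a discrete randomizer $\calR_{t,i}$ based on everything it has seen. It receives $y_{t,i}=\calR_{t,i}(d_{\pi_t(i)})$, computed with fresh randomness. The \emph{transcript} $y$ consists of all messages and the server's discrete coins. The protocol is $(\eps,\delta)$-DP if its transcript is.
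\end{defn}

When all randomizers of a round are equal, the round is the shuffling mechanism of~\cite{GDDSK21}. A general round is the adaptive one of~\cite{EFMRTT19,FMT21}, without the requirement of local privacy. Poisson subsampling corresponds to a randomizer that sometimes outputs a dummy message. A secret cohort of fixed size corresponds to constant randomizers at the remaining positions.

Once $y$ is fixed, so are all the randomizers. Therefore
\begin{equation}\label{eq:perm}
P_\calD(y)=c(y)\prod_{t=1}^T\per\big[\calR_{t,i}(y_{t,i}\mid d_j)\big]_{j,i\in[n]},
\end{equation}
where $\per$ is the permanent and $c(y)$ does not depend on $\calD$. In particular, $P_\calD$ depends only on the histogram $h$ of $\calD$, and we also write it as $P_h$.

A \emph{line} is a family of datasets of the following kind. Fix values $d\ne d'$, let $N$ clients hold $d$ or $d'$, and fix the data of all other clients. We write $P_s$ for the distribution of the transcript when $s$ of the $N$ clients hold $d'$.

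\section{Main Results}\label{sec:main}

Throughout, $L=\ln(1/\delta)$ and $\Psi(\eps)=\int_0^\eps u\cosh u\,du$. No constant below depends on $T$ or on the randomizers.

\subsection{The Converse}

\begin{theorem}[From DP to RDP]\label{thm:main}
For every $\bar\eps>0$ and $\gamma\in(0,1)$ there is a constant $C$ such that the following holds whenever
\begin{equation}\label{eq:regime}
0<\eps\le\bar\eps\qquad\text{and}\qquad L\ge C\ln(e+1/\eps).
\end{equation}
Consider an $(\eps,\delta)$-DP memoryless protocol. Let $\calD$ be a dataset in which each of two values $d\neq d'$ is held by at least $m\ge CL/\eps$ clients, and let $\calD_k$ result from changing $k$ copies of $d$ to $d'$. Put
\[
\kappa=\frac{(1+\gamma)\Psi(\eps)}{L},\qquad \tau=\kappa+\frac{48}{m}.
\]
Then there is a set $E$ of transcripts with $P_\calD(E)\ge1-\delta^{\gamma/10}$ such that, for all integers $k\ge1$ and $\lambda\ge2$ with $\lambda k\tau<1$,
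\begin{equation}\label{eq:main}
D_\lambda\big(P_{\calD_k}|_E\,\big\|\,P_\calD\big)\le\Big(\frac{\lambda k^2}{2}+k\Big)\frac{\kappa}{1-\lambda k\tau}.
\end{equation}
\end{theorem}

For comparison, a Gaussian mechanism of slope $\kappa$ has divergence $\lambda k^2\kappa/2$. For neighbors and a slightly shorter range of orders, it suffices to discard the probability $\delta$ that DP itself discards.

\begin{corollary}[Simplified Converse]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, with a larger $C$, the measure $\widetilde P=\min(P_{\calD_1},e^\eps P_\calD)$ has mass at least $1-\delta$ and satisfies
\[
D_\lambda(\widetilde P\|P_\calD)\le(1+\gamma)\frac{(\lambda+2)\Psi(\eps)}{2L}\qquad\text{for all integers }2\le\lambda\le\frac{L}{C\eps}.
\]
\end{corollary}

\begin{remark}[The Density Condition Is Needed]\label{rem:dense}
Let the data be bits. Consider a round in which one secretly sampled client reports its bit, flipped with probability $1/4$. The report is $1$ with probability $\frac14+\frac{s}{2n}$, so the round is $(2/n,0)$-DP. At $s=n/2$, its divergence of order $2$ is $\ln(1+n^{-2})$. Hence $\lfloor\eps n/2\rfloor$ such rounds are $(\eps,0)$-DP and have divergence $\Theta(\eps/n)$. This exceeds the bound above when $1/\eps\ll n\ll L/\eps$.
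\end{remark}

\subsection{Lower Bounds on Error}
For finite $\calX$ and $q:\calX\to\bbR^M$, let $q(\calD)=\sum_iq(d_i)$ and
\[
\Gamma(q)=\min\Big\{\tr\Sigma:\ \Sigma\succeq(q(d)-q(d'))(q(d)-q(d'))^\top\text{ for all }d,d'\in\calX\Big\}.
\]
The best mechanism of slope $\kappa$ that adds Gaussian noise to $q(\calD)$ has mean squared error $\Gamma(q)/\kappa$.

\begin{theorem}[Linear Queries]\label{thm:linear}
For every $\bar\eps>0$ and $\gamma\in(0,1)$ there is a constant $C$ such that the following holds under \eqref{eq:regime} when $n\ge C|\calX|L/\eps^2$. For every $q$, every estimator $\hat q$ computed by an $(\eps,\delta)$-DP memoryless protocol satisfies
\[
\max_\calD\ \bbE\|\hat q-q(\calD)\|^2\ \ge\ (1-\gamma)\,\frac{\Gamma(q)\,L}{\Psi(\eps)} .
\]
For counting bits, where $\Gamma(q)=1$, the maximum may be restricted to counts in $[n/4,3n/4]$.
\end{theorem}

For example, summing vectors in the unit ball of $\bbR^M$, as in gradient aggregation, contains the case $\calX=\{\pm e_1,\dots,\pm e_M\}$, for which $\Gamma=4M$. The next theorem also applies to nonlinear tasks.

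\begin{theorem}[Quadratic Log-Likelihood]\label{thm:quad}
Fix a finite $\calX$ and constants $\eps,A>0$. There is a constant $C$ such that the following holds as $\delta\to0$, uniformly over $(\eps,\delta)$-DP memoryless protocols and histograms $h$ whose entries are all at least $CL$. With $P_h$-probability $1-o(1)$, the transcript $y$ admits a polynomial $Q_y$ of degree at most two such that
\[
\ln P_{h+\Delta}(y)=Q_y(\Delta)+O(L^{-1/8})
\]
for all integer vectors $\Delta$ with zero sum and $\|\Delta\|_\infty\le A\sqrt L$.
\end{theorem}

\begin{corollary}[Selection]\label{cor:select}
Fix $\eps>0$ and a power of two $M\ge4$, and let $\calX=\{0,1\}^M$. Suppose that $L$ and $n/L$ are sufficiently large in terms of $\eps$ and $M$. Then no $(\eps,\delta)$-DP memoryless protocol finds, with probability at least $2/3$ on every dataset, a coordinate whose count is within $\frac16\sqrt{ML/\Psi(\eps)}$ of the largest count.
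\end{corollary}

The exponential mechanism~\cite{MT07} with privacy parameter $\sqrt\kappa$ has slope at most $\kappa$~\cite{BS16} and error $O(\ln M/\sqrt\kappa)$. So memoryless protocols are weaker even than central mechanisms of the same slope.

\subsection{Matching Protocols}

\begin{theorem}[Upper Bounds on Error]\label{thm:upper}\leavevmode
\begin{enumerate}
\item[(a)] For every finite $\calX$, every $q$ and $n$, and all $\eps>0$ and $\delta\in(0,1)$, some $(\eps,\delta)$-DP memoryless protocol with sufficiently many one-bit rounds has mean squared error at most $2\Gamma(q)(L+\eps)/\eps^2$ on every dataset.
\item[(b)] Fix $\eps,\gamma>0$, and let $L$ and $n/L$ be sufficiently large. Some $(\eps,\delta)$-DP memoryless protocol counts bits with mean squared error at most $(1+\gamma)L/\Psi(\eps)$ whenever the count lies in $[n/4,3n/4]$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality of the Constant]
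Theorem~\ref{thm:linear} is deduced from Theorem~\ref{thm:main} with no loss in the constant. By part (b), $\Psi(\eps)$ cannot be replaced by a smaller number in either theorem.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Fix a line and a transcript $y$, and abbreviate $P_s(y)$ to $P_s$. The privacy loss between consecutive datasets is $\ln(P_{s+1}/P_s)$. The first ingredient places these losses between consecutive values of a smooth function $G$. We call $K=-G'$ the \emph{curvature}.

\begin{theorem}[Shape of the Likelihood]\label{thm:shape}
For any memoryless protocol, line and transcript, the set $\{s:P_s>0\}$ is empty or an interval of integers $[a,b]$. If $a<b$, there is a smooth function $G$ on the real interval $(a,b)$ with the following properties, where $K=-G'$.
\begin{enumerate}
\item[(i)] $\ln(P_{s+1}/P_s)\le G(s)\le\ln(P_s/P_{s-1})$ for all integers $a<s<b$.
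\item[(ii)] Either $K\equiv0$, or $K>0$ and the function $w=1/K$ satisfies
\[
|w'|\le\omega,\qquad (w^2/2)''\le\omega^2,\qquad\text{where}\quad\omega=1+\frac{12\,w}{B},\quad B(\sigma)=\frac{\sigma(N-\sigma)}{N}.
\]
\item[(iii)] $K$ tends to infinity at $a$ if $a>0$, and at $b$ if $b<N$.
\end{enumerate}
\end{theorem}

In the variable $u=-G$, the second inequality of (ii) reads $w_{uu}\le\omega^2w$. On a dense dataset $\omega$ is close to one, and $w$ can grow in both directions no faster than $\cosh u$. The log-likelihood falls by $\int uw\,du$ while the privacy loss rises from $0$ to $\eps$. On at least one side, this fall is therefore at most about $w\Psi(\eps)$. DP requires it to be about $L$ on both sides. The second ingredient makes this precise.

\begin{theorem}[Curvature Bound]\label{thm:curv}
Let $\eta\in(0,1]$, $\eps_1>0$ and $\ell>3\eps_1$, and put
\[
w_0=e^{-\eta}\frac{\ell-3\eps_1}{\Psi(\eps_1)},\qquad \bar w=e^{2\eps_1+3}w_0,\qquad J=\lfloor2\eps_1\bar w\rfloor+1 .
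\]
In the setting of Theorem~\ref{thm:shape}, let $m\ge24J/\eta$, $m\le s\le N-m$ and $P_s>0$. Suppose that
\begin{equation}\label{eq:hyp}
P_{j\pm1}\ge e^{-\eps_1}P_j\qquad\text{whenever}\quad|j-s|\le J\ \text{ and }\ P_j\ge e^{-\ell}P_s .
\end{equation}
Then $a<s<b$ and $K(s)\le1/w_0$.
\end{theorem}

Markov's inequality applied to \eqref{eq:dp} shows that most transcripts satisfy \eqref{eq:hyp} with $\eps_1\approx\eps$ and $\ell\approx L$. For these transcripts, small curvature gives $P_{s+1}^\lambda P_s^{1-\lambda}\lesssim e^{\lambda^2\kappa/2}P_{s+\lambda}$. Summing over transcripts yields the R\'enyi bound.

\section{Numerical Comparison}\label{sec:num}
Table~\ref{tab} evaluates the limiting ratio $2\Psi(\eps)/\eps^2$ between Theorem~\ref{thm:upper}(a) and Theorem~\ref{thm:linear}. For linear queries, this ratio bounds what any other memoryless protocol, with any privacy analysis, can gain over coin flips certified by RDP. The entries are limits as $L$ and $n/L$ tend to infinity. We have not optimized the constants $C$, and we make no numerical claim at any particular $\delta$.

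\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\eps$ & $0.1$ & $0.5$ & $1$ & $2$\\
\midrule
Ratio of mean squared errors & $1.003$ & $1.063$ & $1.264$ & $2.246$\\
Ratio of root mean squared errors & $1.001$ & $1.031$ & $1.124$ & $1.499$\\
\bottomrule
\end{tabular}
\caption{The largest possible asymptotic gain over R\'enyi accounting.}\label{tab}
\end{table}

\section{Proof of Theorem~\ref{thm:shape} -- Shape of the Likelihood}\label{sec:shape}

\begin{lemma}[Factorization]\label{lem:factor}
Unless $P_s=0$ for all $s$, there are $c>0$ and random variables $S_1,\dots,S_T$, each a sum of $N$ independent Bernoulli variables, such that
\[
P_s=c\prod_{t=1}^T\frac{\Pr[S_t=s]}{\binom Ns}\qquad(0\le s\le N).
\]
\end{lemma}
\begin{proof}
Let $f(s)$ be the factor of \eqref{eq:perm} that belongs to one round. Its matrix has $s$ copies of a row $x'$, $N-s$ copies of a row $x$, and fixed rows $c_1,\dots,c_{n-N}$. All entries are nonnegative. The permanent is multilinear in the rows, so
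\[
\sum_s\binom Nsf(s)z^s=N!\,Q(x+zx'),\qquad Q(\xi)=\partial_{c_1}\cdots\partial_{c_{n-N}}\prod_{i=1}^n\xi_i .
\]
The polynomial $Q$ is homogeneous, stable and nonzero.

For $z\notin(-\infty,0]$, choose a complex $\zeta$ such that $\zeta$ and $\zeta z$ both have positive imaginary part. If $x$ has positive entries, stability gives $Q(\zeta x+\zeta zx')\ne0$, and so $Q(x+zx')\ne0$. By Hurwitz's theorem this extends to nonnegative $x$, because $f$ is not identically zero. Thus all roots lie in $(-\infty,0]$, and the polynomial is a positive multiple of $\prod_{i=1}^N(1-p_i+p_iz)$ for some $p_i\in[0,1]$.
\end{proof}

\begin{lemma}[Integer Mean]\label{lem:mean}
Let $S$ be a sum of $N$ independent Bernoulli variables whose mean is an integer $0<s<N$. Then
\[
(s+1)\Pr[S=s+1]\le s\Pr[S=s],\qquad (N-s+1)\Pr[S=s-1]\le(N-s)\Pr[S=s].
\]
\end{lemma}
Appendix~\ref{app} contains the proof of Lemma~\ref{lem:mean}.

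The support of $S_t$ is an interval of integers $[a_t,b_t]$, and $[a,b]$ is the intersection of these intervals. Assume $a<b$.

\paragraph{One round.} Let $p_i(0)$ be the Bernoulli parameters of $S_t$, and tilt them:
\[
p_i=\frac{p_i(0)e^\theta}{1-p_i(0)+p_i(0)e^\theta},\qquad \sigma=\sum_ip_i,\qquad v=\sum_ip_i(1-p_i).
\]
A dot denotes $d/d\theta$ and a prime denotes $d/d\sigma$. We have $\dot p_i=p_i(1-p_i)$ and $\dot\sigma=v>0$, and $\sigma$ ranges over $(a_t,b_t)$. Define
\[
G_t(\sigma)=\ln\frac{\sigma}{N-\sigma}-\theta .
\]
The tilted distribution is proportional to $e^{\theta j}\Pr[S_t=j]$. Choose $\theta$ so that $\sigma$ equals an integer $s$, and let $f(j)=\Pr[S_t=j]/\binom Nj$. Lemma~\ref{lem:mean} then states exactly that
\[
\frac{f(s+1)}{f(s)}\le\frac{s}{N-s}\,e^{-\theta}\le\frac{f(s)}{f(s-1)},
\]
which is (i) for this round.

Differentiating gives
\[
K_t=-G_t'=\frac1v-\frac1B=\frac{U}{vB},\qquad U=B-v=\frac1N\sum_{i<j}(p_i-p_j)^2 .
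\]
Since $v\to0$ at both ends of $(a_t,b_t)$, property (iii) holds for this round. Either $U\equiv0$, in which case $K_t\equiv0$, or $U$ is positive everywhere. Assume the latter, and let
\[
\alpha=\dot v/v,\qquad\beta=\dot U/U,\qquad r=v/U,\qquad w_t=1/K_t .
\]
From $\dot v=\sum_i\dot p_i(1-2p_i)$ and $\ddot v=\sum_i\dot p_i(1-6\dot p_i)\le v$ we get $|\alpha|\le1$ and $\dot\alpha\le1-\alpha^2$.

For $p_i\ne p_j$, the function $\ln(p_i-p_j)^2$ has first derivative $2(1-p_i-p_j)\in[-2,2]$ and second derivative $-2(\dot p_i+\dot p_j)\ge-1$. The first fact gives $|\beta|\le2$. By the second, $e^{\theta^2/2}U$ is a sum of log-convex functions and is therefore log-convex. Hence $\dot\beta\ge-1$.

Now $w_t=v(1+r)$, $r=w_t/B$ and $\dot r=r(\alpha-\beta)$. It follows that
\begin{align*}
w_t'&=\alpha+r(2\alpha-\beta),\\
w_tw_t''&=(1+r)\big[\dot\alpha+r(\alpha-\beta)(2\alpha-\beta)+r(2\dot\alpha-\dot\beta)\big]\le(1+r)(1-\alpha^2+15r).
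\end{align*}
Thus $|w_t'|\le|\alpha|+4r$ and
\[
(w_t^2/2)''=w_tw_t''+(w_t')^2\le1+24r+31r^2\le(1+12r)^2 .
\]
This is (ii) for this round, with $\omega_t=1+12w_t/B$.

\paragraph{All rounds.} Let $G=\sum_tG_t$. Property (i) follows by addition, and (iii) follows because every $K_t$ is nonnegative.

For (ii), drop the rounds with $K_t\equiv0$ and put $c_t=K_t/K=w/w_t$. Then $\sum_tc_t=1$ and $c_t\omega_t=c_t+12w/B\le\omega$. Hence
\[
|w'|=\Big|\sum_tc_t^2w_t'\Big|\le\sum_tc_t\,\omega=\omega .
\]
The Cauchy--Schwarz inequality gives $(K')^2/K\le\sum_t(K_t')^2/K_t$. Therefore
\[
(w^2/2)''=\frac1{K^3}\Big(\frac{3(K')^2}{K}-K''\Big)
\le\frac1{K^3}\sum_t\Big(\frac{3(K_t')^2}{K_t}-K_t''\Big)
=\sum_tc_t^3\,(w_t^2/2)''\le\sum_tc_t\,\omega^2=\omega^2 .
\]
This proves Theorem~\ref{thm:shape}.\qed

\section{Proof of Theorem~\ref{thm:curv} -- Curvature Bound}\label{sec:curv}

Hypothesis \eqref{eq:hyp} at $j=s$ gives $a<s<b$. Suppose, for a contradiction, that $K(s)>1/w_0$, so that $w(s)<w_0$.

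\paragraph{The range of small privacy loss.} Let $[j_-,j_+]$ be the largest interval of integers that contains $s$, lies in $[s-J,s+J]$, and satisfies $P_j\ge e^{-\ell}P_s$ throughout. By \eqref{eq:hyp} and property (i), each of its integers lies in $(a,b)$ and has $|G(j)|\le\eps_1$. So $u=-G(\sigma)$ maps the real interval $[j_-,j_+]$ increasingly onto some $[u_-,u_+]\subseteq[-\eps_1,\eps_1]$. Let $u_0=-G(s)$. In this variable,
\[
d\sigma=w\,du,\qquad w_u=ww',\qquad w_{uu}=w\,(w^2/2)'' .
\]
We have $B(\sigma)\ge m/4$ whenever $|\sigma-s|\le m/2$. Hence, at points of $[j_-,j_+]$ where $w\le\bar w$,
\[
\omega\le1+48\bar w/m\le\bar\omega:=1+\eta/\eps_1 .
\]
As long as $w\le\bar w$, property (ii) gives $|(\ln w)_u|\le\bar\omega$, and so $w\le w_0e^{2\eps_1\bar\omega}<\bar w$. By continuity, $w<\bar w$ on the whole interval. Consequently
\begin{equation}\label{eq:ode}
w_{uu}\le\bar\omega^2w\quad\text{on }[u_-,u_+],\qquad\text{and}\qquad j_+-j_-\le2\eps_1\bar w<J .
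\end{equation}

\paragraph{The likelihood falls far on both sides.} By \eqref{eq:ode} and maximality, $P_{j_++1}<e^{-\ell}P_s$. Also $j_+>s$, because $\ell>\eps_1$. Property (i) and three applications of \eqref{eq:hyp} give
\[
\int_s^{j_+}G\,d\sigma\le\sum_{j=s}^{j_+-1}G(j)\le\ln\frac{P_{j_+-1}}{P_{s-1}}\le3\eps_1+\ln\frac{P_{j_++1}}{P_s}\le3\eps_1-\ell .
\]
Together with the mirror argument on the left, this yields
\begin{equation}\label{eq:falls}
\int_{u_0}^{u_+}uw\,du\ge\ell-3\eps_1,\qquad\int_{u_-}^{u_0}(-u)\,w\,du\ge\ell-3\eps_1 .
\end{equation}

\paragraph{One of the two falls is short.} By reflection we may assume $u_0\ge0$. Let $z$ solve $z_{uu}=\bar\omega^2z$ and have the same value and derivative as $w$ at $u_0$. By \eqref{eq:ode}, for $u\in[u_-,u_+]$,
\[
z(u)-w(u)=\int_{u_0}^u\frac{\sinh\bar\omega(u-x)}{\bar\omega}\,\big(\bar\omega^2w-w_{uu}\big)(x)\,dx\ge0 .
\]
Let $u_*$ minimize $z$ on $[0,u_0]$. Then $z(u_*)\le z(u_0)<w_0$ and
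\[
z(u)=z(u_*)\cosh\bar\omega(u-u_*)+z_u(u_*)\,\frac{\sinh\bar\omega(u-u_*)}{\bar\omega}.
\]
If $z_u(u_*)\le0$, then $z(u)<w_0\cosh\bar\omega u$ for all $u\ge u_0$, and we use this in the first integral of \eqref{eq:falls}. If $z_u(u_*)>0$, then $u_*=0$ and the same bound holds for all $u\le0$. We then use it in the second integral, whose part over $[0,u_0]$ is nonpositive. In either case
\[
\ell-3\eps_1<w_0\int_0^{\eps_1}u\cosh\bar\omega u\,du\le w_0\,e^{\eta}\,\Psi(\eps_1)=\ell-3\eps_1 ,
\]
a contradiction. This proves Theorem~\ref{thm:curv}.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} -- The Converse}\label{sec:converse}

In this section, $\bar\eps$ and $\gamma$ are fixed, and $o(1)$ denotes a quantity that tends to zero uniformly as $C\to\infty$. Constants hidden in $O(\cdot)$ do not depend on $C$. By \eqref{eq:regime}, we have $L/\eps=\delta^{o(1)}$ and $\kappa=\delta^{o(1)}$.

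\subsection{Proof of Theorem~\ref{thm:main}}
Consider the line through $\calD$ for the values $d,d'$. Thus $P_\calD=P_s$ and $P_{\calD_k}=P_{s+k}$, where $m\le s\le N-m$. In Theorem~\ref{thm:curv}, take
\[
\eta=\gamma/10,\qquad\ell=(1-\gamma/3)L,\qquad\eps_1=\eps-\ln(1-\delta^{\gamma/6}).
\]
Then $\eps_1=(1+o(1))\eps$ and $\Psi(\eps_1)=(1+o(1))\Psi(\eps)$. Since $e^{\gamma/10}/(1-\gamma/3)<1+\gamma$, we have $1/w_0\le\kappa$ for large $C$. Since $\Psi(\eps)\ge\eps^2/2$, we have $J=O(L/\eps)$, and so $m\ge24J/\eta$ for large $C$.

\paragraph{The good set.} Define
\begin{equation}\label{eq:E}
H(y)=\sum_{|j-s|\le J}\ \sum_{j'=j\pm1}\big(P_j(y)-e^\eps P_{j'}(y)\big)_+,\qquad
E=\big\{y:H(y)<\delta^{1-\gamma/6}P_s(y)\big\}.
\end{equation}
By \eqref{eq:dp}, $\sum_yH(y)\le2(2J+1)\delta$. Hence $P_s(E^c)\le2(2J+1)\delta^{\gamma/6}\le\delta^{\gamma/10}$.

Fix $y\in E$. If $|j-s|\le J$ and $P_j\ge e^{-\ell}P_s$, then $P_j-e^\eps P_{j\pm1}\le H(y)<\delta^{\gamma/6}P_j$. This gives \eqref{eq:hyp}, and so $K(s)\le\kappa$.

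\paragraph{Curvature near $s$.} Suppose $K\not\equiv0$. At points where $|\sigma-s|\le m/2$ and $w\le1/\kappa$, property (ii) gives $|w'|\le1+48/(m\kappa)=\tau/\kappa$. Since $w(s)\ge1/\kappa$, it follows that
\begin{equation}\label{eq:near}
K(\sigma)\le\frac{\kappa}{1-\tau|\sigma-s|}\qquad\text{for }|\sigma-s|<1/\tau .
\end{equation}
This bound is trivial if $K\equiv0$. By property (iii), the whole range $|\sigma-s|<1/\tau$ lies in $(a,b)$.

Let $X_j=\ln(P_{j+1}/P_j)$, so that $G(j+1)\le X_j\le G(j)$ by property (i). For an integer $R<1/\tau$ we obtain
\begin{equation}\label{eq:slopes}
0\le X_i-X_j\le(j+1-i)\,\frac{\kappa}{1-R\tau}\qquad(s-R\le i<j<s+R).
\end{equation}

\paragraph{The R\'enyi bound.} Take $R=\lambda k$ and $\bar\kappa=\kappa/(1-R\tau)$. Let $A_r=\ln(P_{s+(r+1)k}/P_{s+rk})$. By \eqref{eq:slopes}, $A_0-A_r\le k(rk+1)\bar\kappa$. Summing over $r=1,\dots,\lambda-1$ gives
\[
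P_{s+k}(y)^\lambda P_s(y)^{1-\lambda}\le P_{s+\lambda k}(y)\,\exp\Big((\lambda-1)\Big(\frac{\lambda k^2}2+k\Big)\bar\kappa\Big).
\]
Summing over $y\in E$ proves \eqref{eq:main}.\qed

\subsection{Proof of Corollary~\ref{cor:main}}
The bound on the mass of $\widetilde P$ is \eqref{eq:dp}. Apply Theorem~\ref{thm:main} with $\gamma/2$ and $k=1$. For $\lambda\le L/(C\eps)$ we have $\lambda\tau=o(1)$. Transcripts outside $E$ contribute at most $e^{\lambda\eps}\delta^{\gamma/20}\le\delta^{\gamma/20-1/C}=o(\kappa)$ to $\sum_y\widetilde P^\lambda P_\calD^{1-\lambda}$. Since $\ln(e^x+x')\le x+x'$ for $x,x'\ge0$, the claim follows.\qed

\section{Proofs of Theorem~\ref{thm:linear} and Theorem~\ref{thm:quad} -- Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:linear}}
Again $o(1)$ refers to $C\to\infty$. We use Theorem~\ref{thm:main} with $\gamma/4$ in place of $\gamma$, and we fix $k=\lceil4/\gamma\rceil$. We may assume that $\hat q$ is a function of the transcript and has finite mean squared error.

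Let $R=\lfloor CL/(2\eps^2)\rfloor$ and fix $d_0\in\calX$. Let $\calH$ be the set of histograms with $R\le h_d<2R$ for all $d\ne d_0$. These also have $h_{d_0}\ge R$, so Theorem~\ref{thm:main} applies to each of them with $m=R$. For counting, we instead let $\calH$ consist of $R$ consecutive counts in $[n/4,3n/4]$. Define
\[
\Pi(h,y)=\frac{\mathbf 1\{h\in\calH\}}{|\calH|}\,P_h(y),\qquad
\Sigma=\bbE_\Pi\big[(\hat q(y)-q(h))(\hat q(y)-q(h))^\top\big],
\]
where $q(h)=\sum_dh_dq(d)$.

Fix $d\ne d'$ and $\xi\in\bbR^M$. Let $\Delta=k(e_{d'}-e_d)$ and $\Pi'(h,y)=\Pi(h+\Delta,y)$. Put
\[
Z(h,y)=\langle\xi,\hat q(y)-q(h)\rangle,\qquad\rho^2=\bbE_\Pi Z^2=\xi^\top\Sigma\xi,\qquad x=k\langle\xi,q(d')-q(d)\rangle .
\]
Since $Z(h,y)=Z(h+\Delta,y)+x$, we have $\bbE_{\Pi'}Z-\bbE_\Pi Z=x$ and $\bbE_{\Pi'}Z^2\le(\rho+|x|)^2$.

Let $\calG$ be the set of pairs $(h,y)$ such that $h$ and $h+\Delta$ lie in $\calH$ and $y$ lies in the set $E$ that Theorem~\ref{thm:main} provides for $h,d,d'$. Under both $\Pi$ and $\Pi'$, the complement of $\calG$ has probability at most
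\[
\zeta=2k/R+e^{k\eps}\big(\delta^{\gamma/40}+k\delta\big)=o(\kappa).
\]
Inequality \eqref{eq:main} with $\lambda=2$ gives
\[
\chi^2:=\sum_{\calG}\frac{(\Pi'-\Pi)^2}{\Pi}\le\exp\Big(\frac{(k^2+k)\kappa}{1-2k\tau}\Big)-1+2\zeta=(1+o(1))(k^2+k)\kappa .
\]
Split $\bbE_{\Pi'}Z-\bbE_\Pi Z$ over $\calG$ and its complement, and apply the Cauchy--Schwarz inequality to each part:
\[
|x|\le\rho\chi+\rho\sqrt\zeta+(\rho+|x|)\sqrt\zeta .
\]
Therefore
\[
\xi^\top\Sigma\xi\ge(1-o(1))\frac{k}{(k+1)\kappa}\,\langle\xi,q(d')-q(d)\rangle^2
\ge\frac{(1-\gamma)L}{\Psi(\eps)}\,\langle\xi,q(d')-q(d)\rangle^2 .
\]
This holds for all $\xi,d,d'$. So $\Psi(\eps)\Sigma/((1-\gamma)L)$ is feasible in the definition of $\Gamma(q)$. The theorem follows because $\tr\Sigma$ is the mean squared error averaged over $\calH$.\qed

\subsection{Proof of Theorem~\ref{thm:quad}}
Here $\delta\to0$, and constants may depend on $\calX$, $\eps$ and $A$. Take $\gamma=1/10$ and $W=\lceil L^{5/8}\rceil$.

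\paragraph{A common good set.} Let $H^*(y)$ be the sum of $(P_{h'}(y)-e^\eps P_{h''}(y))_+$ over all ordered pairs of neighboring histograms within $\ell_\infty$-distance $CL$ of $h$. There are $L^{O(1)}$ such pairs. So the event $H^*(y)<\delta^{1-\gamma/7}P_h(y)$ has $P_h$-probability $1-o(1)$. Fix such a $y$.

If one of these pairs has $P_{h'}(y)\ge\delta^{1/2}P_h(y)$, then $P_{h''}(y)\ge e^{-2\eps}P_{h'}(y)$. By induction along a path, every $h'$ within distance $O(W)$ of $h$ satisfies $P_{h'}(y)\ge\delta^{o(1)}P_h(y)$. Thus $y$ belongs to the set \eqref{eq:E} for every such $h'$ and every pair of values. By \eqref{eq:near} and property (ii), along every line through these histograms and within distance $O(W)$,
\[
K=O(1/L),\qquad |K'|\le K^2+12K/B=O(1/L^2).
\]
Fix $d_0\in\calX$ and use the vectors $e_d-e_{d_0}$ as axes. Let $f(\Delta)=\ln P_{h+\Delta}(y)$ on the cube $\{-W,\dots,W\}^{|\calX|-1}$.

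\paragraph{The function is nearly quadratic along each axis.} Both $X_j$ and $\int_j^{j+1}G$ lie in $[G(j+1),G(j)]$. So along any line parallel to an axis, $f$ is within $O(W/L)$ of an antiderivative of $G$. By Taylor's theorem, it is within $O(W/L+W^3/L^2)=O(L^{-1/8})$ of a quadratic.

Let $I_d$ denote quadratic interpolation in coordinate $d$ at the nodes $-W,0,W$, and let $I$ be the product of the $I_d$. These operators are bounded in the maximum norm on the cube. Hence $\|f-I_df\|_\infty=O(L^{-1/8})$ for each $d$, and telescoping gives $\|f-If\|_\infty=O(L^{-1/8})$.

\paragraph{Terms of higher total degree are small.} Fix the data of all but two clients, and let $F(d,d')$ be the log-likelihood when these two hold $d$ and $d'$. By \eqref{eq:slopes}, the quantity $c(d,d')=2F(d,d')-F(d,d)-F(d',d')$ is $O(1/L)$. Moreover,
\[
F(d,d')-F(d,d_0)-F(d_0,d')+F(d_0,d_0)=\tfrac12\big(c(d,d')-c(d,d_0)-c(d',d_0)\big).
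\]
So all second differences of $f$, mixed ones included, are $O(1/L)$. Hence $f$ is within $O(W^2/L)$ of an affine function on the cube.

The operator $I$ fixes affine functions. It follows that each coefficient of $If$ of total degree $r\ge3$ is $O(W^{2-r}/L)$. For $\|\Delta\|_\infty\le A\sqrt L$, these terms contribute $O(\sqrt L/W)=O(L^{-1/8})$. Deleting them from $If$ gives $Q_y$.\qed

\subsection{Proof of Corollary~\ref{cor:select}}
Let $(H_{ij})$ be an $M\times M$ Hadamard matrix whose first row is all ones. Let $x_i\in\{0,1\}^M$ indicate the positive entries of row $i$, and let $\bar x_i$ be its complement. Restrict the domain to these $2M$ vectors. Choose a nearly uniform histogram $h$ in which $x_i$ and $\bar x_i$ are equally frequent. If $n$ is odd, give $x_1$ to the extra client. All $M$ counts are then equal.

Let $\kappa=1.1\,\Psi(\eps)/L$ and $k=\lfloor(32M\kappa)^{-1/2}\rfloor$. Put $a_i=k(e_{x_i}-e_{\bar x_i})$ and $\Delta_j=\sum_iH_{ij}a_i$. In the histogram $h+\Delta_j$, coordinate $j$ leads all the others by $kM$, which exceeds $\frac16\sqrt{ML/\Psi(\eps)}$ for large $L$. A successful protocol must therefore output $j$.

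Fix a good transcript from the preceding proof. Because $Q_y$ is quadratic and the rows of $H$ are orthogonal,
\[
\frac1{2M}\sum_{j,\pm}\big(f(\pm\Delta_j)-f(0)\big)=\frac12\sum_i\big(f(a_i)+f(-a_i)-2f(0)\big)+o(1).
\]
By \eqref{eq:slopes}, the right side is at least $-\frac12Mk(k+1)\kappa-o(1)\ge-\frac1{64}-o(1)$.

Let $b_{\pm j}=\sum_y\sqrt{P_h(y)P_{h\pm\Delta_j}(y)}$. By Jensen's inequality, the average of these $2M$ numbers is at least $e^{-1/128}-o(1)$. The total variation distance between $P_h$ and $P_{h\pm\Delta_j}$ is at most $\sqrt{1-b_{\pm j}^2}$. By concavity, its average is at most $1/8+o(1)$, and its average over the positive signs is at most $1/4+o(1)$. For a uniformly random $j$, the protocol therefore succeeds on $h+\Delta_j$ with probability at most $1/M+1/4+o(1)<2/3$.\qed

\section{Proof of Theorem~\ref{thm:upper} -- Matching Protocols}\label{sec:upper}

\paragraph{Part (a).} Let $\Sigma$ attain $\Gamma(q)$ and fix $d_0\in\calX$. Put $f(d)=\Sigma^{-1/2}(q(d)-q(d_0))$, where the inverse is taken on the range of $\Sigma$. Then $\|f(d)-f(d')\|\le1$ for all $d,d'$.

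Let $\mu^2=\eps^2/(2(L+\eps))$, let $T_0$ be large, and put $\eta=\mu\sqrt{n/T_0}$. For each coordinate $j$, run $T_0$ rounds in which a client holding $d$ sends a random sign with mean $\eta f_j(d)$. The sum of these messages, divided by $\eta T_0$, is an unbiased estimate $\hat f_j$ of $f_j(\calD)$ with variance at most $1/\mu^2$. These estimates are independent. So $\hat q=nq(d_0)+\Sigma^{1/2}\hat f$ has mean squared error at most $\Gamma(q)/\mu^2$.

Now let $T_0\to\infty$ with $n$ and $\lambda$ fixed. Relative to the uniform distribution on $\{\pm1\}^n$, one shuffled round has density
\[
1+\frac{\eta f_j(\calD)}{n}\sum_iy_i+O(\eta^2).
\]
Its R\'enyi divergence between neighbors is therefore $\lambda\eta^2(f_j(d)-f_j(d'))^2/(2n)+O(\eta^3)$. The rounds are independent, so the total divergence is at most $\lambda\mu^2/2+o(1)$. With $\lambda=1+\sqrt{2L}/\mu$, Lemma~\ref{lem:rdp} gives the privacy parameter $\mu^2/2+\mu\sqrt{2L}+o(1)$. This is less than $\eps$ for large $T_0$, because $\mu\sqrt{2L}\le\eps-\mu^2$.

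\paragraph{Part (b).} Here $o(1)$ refers to $L\to\infty$ and $n/L\to\infty$. Let $s$ be the count. The protocol has two phases.

The first phase runs $T_1=\lceil\sqrt{nL}\rceil$ of the rounds from Remark~\ref{rem:dense}. It is $(2T_1/n,0)$-DP, and $2T_1/n=o(1)$. Let $\hat s$ be the resulting unbiased estimate, and call it \emph{accurate} if $|\hat s-s|\le n(L/n)^{1/8}$. By Hoeffding's inequality, this fails with probability at most $2\exp(-L^{3/4}n^{1/4}/2)\le\delta/(2n^2)$. If $\hat s\notin[n/5,4n/5]$, the protocol outputs $0$ and stops.

The second phase is a single round. Let $V=(1+\gamma/2)L/\Psi(\eps)$. A client holding $1$ flips its bit with probability $V/(2\hat s)$, and a client holding $0$ flips it with probability $V/(2(n-\hat s))$. The server outputs the unbiased linear estimate of $s$ from this round, clipped to $[0,n]$. When $\hat s$ is accurate, this estimate has variance $(1+o(1))V$. The error bound follows.

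For privacy, fix an accurate $\hat s\in[n/5,4n/5]$ and let $\eps_2=\eps-2T_1/n$. Let $Z$ be the sum of the messages of the $n-1$ unchanged clients, and let $\Lambda(\theta)=\ln\bbE e^{\theta Z}$. The flip probabilities are $o(1)$, so
\[
\Lambda''(\theta)=(1+o(1))V\cosh\theta\qquad(|\theta|\le\eps).
\]
An integer $1\le j\le\Lambda'(\eps_2)$ is the mean of $Z$ under some tilt $\theta\le\eps_2$. Lemma~\ref{lem:mean} then gives $\Pr[Z=j-1]\le e^{\eps_2}\Pr[Z=j]$. By Chernoff's bound,
\begin{align*}
\sum_j\big(\Pr[Z+1=j]-e^{\eps_2}\Pr[Z=j]\big)_+
&\le\Pr\big[Z+1>\Lambda'(\eps_2)\big]\\
&\le\exp\Big(\eps_2-\int_0^{\eps_2}\theta\Lambda''(\theta)\,d\theta\Big)=\delta^{1+\gamma/2+o(1)}\le\frac\delta2 .
\end{align*}
The same bound holds with $Z$ and $Z+1$ exchanged.

The sum of all messages is a sufficient statistic for this round. Under either dataset, its distribution is a mixture of those of $Z$ and $Z+1$. By convexity of the left side of \eqref{eq:dp}, the round satisfies \eqref{eq:dp} with $(\eps_2,\delta/2)$. Composing with the first phase and adding the probability that $\hat s$ is inaccurate gives $(\eps,\delta)$-DP.\qed

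\section{Conclusion}\label{sec:concl}
For memoryless single-message protocols on dense datasets, and for small $\delta$, the factor $\ln(1/\delta)$ in the conversion from RDP to DP reflects a limit of the protocols themselves. Neither more rounds nor a better accountant can remove it.

Three questions remain open. First, our proof needs the clients on a line to share their randomizers, and we do not know whether the counting bound survives when randomizers depend on client identities. Second, for fixed $\eps$ and a general linear query, our upper and lower bounds still differ by the factor $2\Psi(\eps)/\eps^2$. Third, Corollary~\ref{cor:select} fixes $M$ before letting $\delta\to0$, and it would be useful to prove it for $\delta=M^{-O(1)}$.

\appendix
\section{Omitted Details from Section~\ref{sec:shape}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The second inequality is the first one applied to $N-S$. For the first, let $p_1,\dots,p_N$ be the Bernoulli parameters. Moving every $p_i$ slightly towards $s/N$, by the same fraction of the distance, preserves the mean. So by continuity we may assume $0<p_i<1$.

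Let $\nu$ be the distribution of $S$, and let $\nu_i$ be the distribution of the sum without its $i$th term. Put $x_i=\nu_i(s-1)-\nu_i(s)$. We use the identities
\[
j\nu(j)=\sum_ip_i\nu_i(j-1),\qquad\nu(s)=p_i\nu_i(s-1)+(1-p_i)\nu_i(s),\qquad s=\sum_ip_i .
\]
They give
\begin{equation}\label{eq:app}
s\nu(s)-(s+1)\nu(s+1)=\sum_ip_ix_i,\qquad\sum_ip_i(1-p_i)x_i=0 .
\end{equation}
For $i\ne j$, let $\mu$ be the distribution of the sum without both terms $i$ and $j$. Then
\[
\frac{\nu_i(s)}{\nu_i(s-1)}=\varphi(p_j),\qquad\frac{\nu_j(s)}{\nu_j(s-1)}=\varphi(p_i),\qquad
\varphi(p)=\frac{(1-p)\mu(s)+p\mu(s-1)}{(1-p)\mu(s-1)+p\mu(s-2)} .
\]
The function $\varphi$ is nondecreasing because $\mu$ is log-concave. So if $x_i\ge0$ and $p_j\ge p_i$, then $x_j\ge0$.

By \eqref{eq:app}, some $x_i$ is nonnegative. Let $p_*$ be the smallest $p_i$ with $x_i\ge0$. Then $(p_i-p_*)x_i\ge0$ for every $i$, and the second identity in \eqref{eq:app} gives
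\[
0\le\sum_ip_i(p_i-p_*)x_i=(1-p_*)\sum_ip_ix_i .
\]
The first identity in \eqref{eq:app} now proves the lemma.
\end{proof}

\end{document}
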